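# Isolation Distributional Kernel: Near-Optimal Resolution from Finitely Many Partitionings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isolation Distributional Kernel (IDK) represents a distribution on $\mathbb R^d$ by the masses it gives to the cells of $t$ random partitionings, each built from $\psi$ data points. Ting, Xu, Washio and Zhou state that the underlying kernel is characteristic in the limit $t\to\infty$. This paper determines what the embedding retains at finite $t$. In a region where the data density is of order $\rho$, with high probability, the embedding determines every distribution up to a truncated Wasserstein distance of $(t\psi\rho)^{-1/d}$, apart from logarithmic factors. This rate is optimal. On a region holding a fixed share of the data, no feature map with $t\psi$ coordinates has a better one. The recovery is stable with Hölder exponent $2/(d+1)$, which is also optimal. Separately, we prove that the limit kernel is characteristic for every $\psi\ge2$ and every data distribution other than a point mass.

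## 1 Introduction

When the objects under study are groups of points, each group is often replaced by one vector, its kernel mean embedding [2]. A difference between two groups that is lost in this step is invisible to any detector applied afterwards.

IDK [1] is the mean embedding of an Isolation Kernel [3] built from hyperspheres. It is fast because its feature map has only $t\psi$ coordinates. Its guarantee against loss of information, Theorem 2 of [1], concerns infinitely many coordinates. We give a guarantee for the feature map that is actually computed.

The contributions of this paper are:

1. Proving that the limit kernel is characteristic with no density assumption, and that one event of probability one serves all pairs of distributions (Theorem 1).
2. Bounding, for every finite $t$, the transport distance between two distributions by the distance between their embeddings. The bound holds for all pairs at once and requires no smoothness of them (Theorem 2).
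3. Showing that both exponents in this bound are optimal, and that the $t\psi$ random cells match the best possible $t\psi$ features up to logarithmic factors (Theorem 3).
4. Quantifying how the embedding adapts to the data: its resolution is proportional to $\rho^{-1/d}$, where $\rho$ is the local density (Section 5.2).

## 2 Background

This section recalls the construction of [1] and identifies what its analysis leaves open. Table 1 lists the main notation.

**Table 1. Symbols and notation.**

| Symbol | Meaning |
|---|---|
| $\mathcal P_D$, $\mathcal X$ | distribution of the data, and its closed support in $\mathbb R^d$ |
| $\psi$, $t$ | centres per partitioning, and number of partitionings |
| $B(z,r)$, $\bar B(z,r)$ | open and closed Euclidean balls |
| $\theta_{ij}$ | the $j$-th cell of the $i$-th partitioning |
| $\kappa_t$, $\kappa$ | Isolation Kernel with $t$ partitionings, and its expectation |
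| $\widehat\Phi$, $\widehat{\mathcal K}_I$ | kernel mean map, and IDK |
| $W_1$, $W_{1,h}$ | optimal transport costs for $\lvert x-y\rvert$ and $\min(\lvert x-y\rvert,h)$ |

### 2.1 Isolation Kernel and IDK

As in the proofs of [1], where the dataset is much larger than $\psi$ and $t$, all centres are drawn independently from $\mathcal P_D$. Given centres $z_1,\dots,z_\psi$ with $\psi\ge2$, put $r_j=\min_{k\ne j}|z_j-z_k|$ and
$$\theta_j=\{x\in B(z_j,r_j):\ |x-z_j|<|x-z_k|\text{ for all }k\ne j\}.\tag{1}$$
These cells are disjoint and convex, and $B(z_j,r_j/2)\subset\theta_j$. Rule (1) is the one used in the proof of [1, Theorem 1]. Figure 1 of [1] suggests a variant in which only the centres whose balls contain $x$ compete for it. Our Theorems 1 and 2 hold for that variant with the same proofs.

Repeating the construction $t$ times gives
$$\kappa_t(x,y)=\frac1t\sum_{i,j}\mathbb 1_{\theta_{ij}}(x)\mathbb 1_{\theta_{ij}}(y),\qquad \widehat\Phi(\mathcal P)=\big(\mathcal P(\theta_{ij})\big)_{i,j},$$
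together with $\kappa=\mathbb E\kappa_t$ and $\widehat{\mathcal K}_I(\mathcal P_S,\mathcal P_T)=\frac1t\langle\widehat\Phi(\mathcal P_S),\widehat\Phi(\mathcal P_T)\rangle$. For a finite signed measure $\mu$, the corresponding seminorms are
$$\|\mu\|_{\kappa_t}^2=\frac1t\sum_{i,j}\mu(\theta_{ij})^2,\qquad\|\mu\|_\kappa^2=\mathbb E\sum_j\mu(\theta_j)^2 .$$

**Definition 1.** A centre $z_j$ is *paired* if $r_j>0$ and $\bar B(z_j,2r_j)$ contains exactly one other centre. We write that centre as $z_j+r_jv$ with $|v|=1$.

The two centres are then each other's nearest neighbours, and no third centre competes for a point of $B(z_j,r_j)$. Under either rule, the cell of a paired centre is therefore $\theta(z_j,r_j,v)$, where
$$\theta(z,r,v)=\{x:\ |x-z|<r,\ \ 2\langle x-z,v\rangle<r\}.\tag{2}$$

### 2.2 The characteristic property and two open issues

A kernel is *characteristic* if its mean map is injective. Theorem 2 of [1] asserts this with probability one as $t\to\infty$, for distributions with strictly positive densities on a common domain.

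**First issue: the class of distributions.** The density assumption excludes discrete data, data on lower-dimensional sets, and the Dirac measures used in [1] to score anomalies. The argument in [1] also treats one pair at a time. It shows that a cell can cut the set where two densities differ, and leaves open why such a cell must receive different masses.

**Second issue: finite $t$.** A map into $\mathbb R^{t\psi}$ given by integrating features cannot be injective on all densities. The relevant question is how far apart two distributions can be when their embeddings are equal or close. A limit statement gives no bound on this.

Section 3 settles the first issue. Sections 4 and 5 treat the second, and Section 6 relates the results to other work.

## 3 Is Isolation Kernel characteristic for every data distribution?

We use Morse's covering theorem [6], [7, Lemma 7] in the following form. Let $\lambda$ be a finite Borel measure on $\mathbb R^d$, $E$ a Borel set, and $\mathcal F$ a family of compact convex sets. Suppose that for each $z\in E$ there are arbitrarily small $r>0$ and $F\in\mathcal F$ with $\bar B(z,r)\subset F\subset\bar B(z,6r)$. Then a countable disjoint subfamily of $\mathcal F$ covers $\lambda$-almost all of $E$.

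**Theorem 1.** *Let $\mathcal P_D$ be any Borel probability measure on $\mathbb R^d$ other than a point mass, and let $\psi\ge2$. With probability one, simultaneously for all nonzero finite signed measures $\mu$ on $\mathcal X$,*
$$\lim_{t\to\infty}\|\mu\|_{\kappa_t}=\|\mu\|_\kappa>0 .$$

*Proof.* The event that $x$ and $y$ share a cell is a fixed Boolean combination of quadratic inequalities in $(x,y,z_1,\dots,z_\psi)$. These events, indexed by $(x,y)$, form a Vapnik–Chervonenkis class. Hence $\sup_{x,y}|\kappa_t-\kappa|\to0$ almost surely, which gives the limit for all $\mu$ at once.

Now suppose that $\|\mu\|_\kappa=0$, so that $\mu(\theta_1)=0$ almost surely. Let $\mu=\mu^+-\mu^-$ be the Jordan decomposition, and let $\mathcal X'$ be the set of non-isolated points of $\mathcal X$.

Take $z\in\mathcal X'$ and fix $u\in\mathcal X\setminus\{z\}$. There are points $w\in\mathcal X$ for which $r=|w-z|$ is positive, arbitrarily small, and less than $|u-z|/10$. With positive probability, $z_1\in B(z,r/20)$, $z_2\in B(w,r/20)$, and all other centres lie in $B(u,r/20)$. Then $z_1$ is paired and $0.9r\le r_1\le1.1r$. So there is an open convex set $\theta$ with
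$$B(z,0.4r)\subset\theta\subset B(z,2r),\qquad\mu^+(\theta)=\mu^-(\theta).$$
Exhausting $\theta$ from inside gives a compact convex $F$ with $\bar B(z,r/3)\subset F\subset\theta$ and $\mu^+(F)\le2\mu^-(F)$.

If $\mu^+(\mathcal X')>0$, choose a compact $E\subset\mathcal X'$ with $\mu^+(E)>0=\mu^-(E)$, and an open $O\supset E$ with $2\mu^-(O)<\mu^+(E)$. Morse's theorem gives disjoint sets $F_i\subset O$ of the above kind that cover $\mu^+$-almost all of $E$. Then
$$\mu^+(E)\le\sum_i\mu^+(F_i)\le2\mu^-(O),$$
a contradiction. By symmetry, $|\mu|(\mathcal X')=0$.

It remains to consider an isolated point $z$ of $\mathcal X$. Every such point is an atom of $\mathcal P_D$. Let $g>0$ be the distance from $z$ to the rest of $\mathcal X$, attained at $w$.

- If $w$ can be chosen to be an atom, the event $z_1=z$, $z_2=\dots=z_\psi=w$ has positive probability. On it $\theta_1\cap\mathcal X=\{z\}$, so $\mu\{z\}=0$.
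- Otherwise the sphere $|x-z|=g$ contains no isolated point and is $|\mu|$-null. For $0<\epsilon<g$, with positive probability $z_1=z$ and all other centres lie in $B(w,\epsilon)$. Then $z\in\theta_1\subset B(z,g+\epsilon)$. Hence $|\mu\{z\}|\le|\mu|(B(z,g+\epsilon)\setminus\{z\})$, which tends to $0$ with $\epsilon$.

There are only countably many isolated points, so $\mu=0$. ∎

## 4 Resolution of IDK with finitely many partitionings

### 4.1 Main result

**Definition 2.** Let $\rho>0$, $\Lambda\ge1$ and $h=(\psi\rho)^{-1/d}$. A nonempty Borel set $\mathcal E$ is a *$(\rho,\Lambda)$-region* if $\mathcal P_D$ has a density $p$ with $\rho\le p\le\Lambda\rho$ on $\{x:\operatorname{dist}(x,\mathcal E)<h/\Lambda\}$.

Nothing is assumed about $\mathcal P_D$ elsewhere. If the density is continuous and positive on an open set, every compact subset is such a region, with $\rho$ and $\Lambda$ independent of $\psi$. The length $h$ is the typical radius of a cell in $\mathcal E$.

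From now on, $C$, $c$ and the constants implied by $\lesssim$ depend only on $d$ and $\Lambda$.

**Theorem 2.** *Let $d\ge2$, $\psi\ge2$, $t\ge1$, $0<\delta\le\frac12$ and $L=\log(t\psi/\delta)$. Let $\mathcal E$ be a $(\rho,\Lambda)$-region. With probability at least $1-\delta$, the following holds for all probability measures $\mathcal P_S,\mathcal P_T$ that agree outside $\mathcal E$. Put*
$$\Delta=\sqrt\psi\,\|\mathcal P_S-\mathcal P_T\|_{\kappa_t},\qquad
\varepsilon=\Big(\Delta^2\log\big(e+\tfrac1\Delta\big)\Big)^{\frac1{d+1}}+\Big(\frac{L^4}t\Big)^{\frac1d},$$
*where the first term of $\varepsilon$ is $0$ if $\Delta=0$. Then every bounded Lipschitz function $f$ satisfies*
$$\Big|\int f\,d\mathcal P_S-\int f\,d\mathcal P_T\Big|\le C\Big(h\varepsilon\operatorname{Lip}(f)+\varepsilon^{\frac{d+1}2}\|f\|_\infty\Big).\tag{3}$$
*In particular,*
$$W_{1,h}(\mathcal P_S,\mathcal P_T)\le Ch\varepsilon,\qquad W_1(\mathcal P_S,\mathcal P_T)\le C\big(h\varepsilon+\operatorname{diam}(\mathcal E)\,\varepsilon^{\frac{d+1}2}\big).\tag{4}$$
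*For $d=1$ the same holds with $h\varepsilon$ replaced by $h\varepsilon\log(e+1/\varepsilon)$.*

In words: **two distributions on $\mathcal E$ with the same IDK embedding are within $W_{1,h}$-distance $(t\psi\rho)^{-1/d}$, up to logarithmic factors.** The same rate holds for $W_1$ when $\psi$ is fixed. For $d\ge2$ it also holds for $W_1$ whenever $t\ge L^4(\operatorname{diam}(\mathcal E)/h)^{2d/(d-1)}$.

The proof has two ingredients. Section 4.2 writes a test function as a superposition of the cells (2), with coefficients that cannot concentrate on the cells whose boundaries pass near any one point. Section 4.3 gives a sampling inequality that is uniform over all measures and does not involve the test function. Section 4.4 combines them.

### 4.2 Representing functions by cells

We write $\hat f(\xi)=\int e^{-i\langle x,\xi\rangle}f(x)\,dx$, and $e^{ir|\nabla|}$ for the Fourier multiplier $e^{ir|\xi|}$. Our coefficients will come from solutions of the wave equation in the centre $z$ and the radius $r$. The spheres through a fixed point form a light cone in $(z,r)$-space, so we begin with a trace estimate.

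Weighted identities for light cone traces are known; see [8]. Inequality (5) below is of that type, and we derive it by the classical vector field method [9]. Throughout, $dv$ is the uniform probability measure on the unit sphere.

**Lemma 1.** *Let $d\ge2$ and $J\ge2$. Let $g$ be a Schwartz function with $\hat g$ supported in $|\xi|\le2J$ and $\|g\|_2+\|g\|_\infty\le1$. Put $u(\cdot,r)=e^{ir|\nabla|}g$ for $1\le r\le2$, and $u=0$ for other $r$. Then for every $x$,*
$$\int|u(z,|x-z|)|^2dz+\iint|u(z,2\langle x-z,v\rangle)|^2dz\,dv\lesssim\log J .$$

*Proof.* By translation, take $x=0$.

*The first integral.* We claim that, for a Schwartz function $G$ vanishing near $0$,
$$\int\frac{\big|(e^{ir|\nabla|}G)(z)\big|^2_{\,r=|z|}}{|z|^2}\,dz\le2d\int\frac{|G(y)|^2}{|y|^2}\,dy.\tag{5}$$
Let $G_k=y_kG/|y|^2$ and $w_k=(i|\nabla|)^{-1}e^{ir|\nabla|}G_k$. Since $d\ge2$, $w_k$ is a well-defined smooth solution of the wave equation. Its energy $\int(|\partial_rw_k|^2+|\nabla w_k|^2)\,dz$ equals $2\|G_k\|_2^2$. Taking Fourier transforms shows that
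$$z_k\partial_rw_k+r\,\partial_kw_k=e^{ir|\nabla|}(y_kG_k).$$
We have $\sum_ky_kG_k=G$. So on the cone $r=|z|$,
$$e^{ir|\nabla|}G=|z|\sum_k\partial_k\big[w_k(z,|z|)\big].$$
By the divergence theorem,
$$\frac d{dr}\int_{|z|<r}\big(|\partial_rw_k|^2+|\nabla w_k|^2\big)dz=\int_{|z|=r}\Big|\nabla w_k+\frac z{|z|}\partial_rw_k\Big|^2 .$$
Integrating in $r$ gives $\int|\nabla[w_k(z,|z|)]|^2dz\le2\|G_k\|_2^2$. The Cauchy–Schwarz inequality in $k$ now proves (5).

Fix a smooth compactly supported $\zeta$ equal to $1$ on $B(0,1)$, and split $g=g\zeta(J\cdot)+G$. By (5), the part $G$ contributes at most
$$C\int_{|y|\ge1/J}|g(y)|^2|y|^{-2}dy\lesssim\log J .$$
By Bernstein's inequality for band-limited functions, each derivative of $g(\cdot/J)\zeta$ is bounded uniformly in $J$. Thus the Fourier transform of $g\zeta(J\cdot)$ has bounded $L^1$ norm, and the wave it generates is bounded. As only $1\le|z|\le2$ matters, this part contributes $O(1)$.

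*The second integral.* Fix $v$. Where it is nonzero,
$$u(z,-2\langle z,v\rangle)=(2\pi)^{-d}\int e^{i\langle z,\,\xi-2|\xi|v\rangle}\hat g(\xi)\,d\xi .$$
The map $\xi\mapsto\xi-2|\xi|v$ has Jacobian $j(\xi)=1-2\langle v,\xi\rangle/|\xi|$. It preserves each line parallel to $v$, and acts on that line as a concave function with derivative $j$. So it is injective on each of $\{j>0\}$ and $\{j<0\}$.

Split $\hat g$ according to $j>1/J$, $j<-1/J$ and $|j|\le1/J$. By a change of variables and Plancherel's theorem, the first two parts contribute at most $C\int_{|j|>1/J}|\hat g|^2/|j|$. The third part $g_3$, with wave $u_3$, contributes at most a constant times
$$\int\sup_{1\le r\le2}|u_3|^2dz\le\int\!\!\int_1^2\big(|u_3|^2+2|u_3||\partial_ru_3|\big)\,dr\,dz\lesssim J\|g_3\|_2^2 .$$
The total is at most $C\int|\hat g|^2\min(J,1/|j|)\,d\xi$. For fixed $\xi$, the variable $\langle v,\xi\rangle/|\xi|$ has bounded density near $\frac12$. Hence $\int\min(J,1/|j|)\,dv\lesssim\log J$, which completes the proof. ∎

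Fix a real radial Schwartz function $\varphi$ with $\hat\varphi=1$ on $|\xi|\le1$ and $\hat\varphi=0$ on $|\xi|\ge2$. Let $\varphi_J=J^d\varphi(J\cdot)$. Given a power of two $J_0$, put
$$\eta_{J_0}=\varphi_{J_0},\qquad\eta_J=\varphi_J-\varphi_{J/2}\quad(J=2J_0,4J_0,\dots).$$
We abbreviate $\omega=(z,r,v)$ and $d\omega=dz\,dr\,dv$.

**Lemma 2.** *There are a power of two $J_0\ge2$ and $r_0\in(0,1)$, depending only on $d$, with the following property. For every power of two $J\ge J_0$ and every measurable $f$ with $|f|\le1$, there is a complex function $a(z,r)$, vanishing unless $r_0\le r\le2$, such that for all $x,y$ with $|x-y|\le1$:*

1. *$(f*\eta_J)(x)=\int a\,\mathbb 1_{\theta(\omega)}(x)\,d\omega$;*
2. *$|a|\lesssim J^d$;*
3. *$\int_{|z-x|\le3}|a|^2d\omega\lesssim J^{d+1}$;*
4. *$\int|a|^2\,|\mathbb 1_{\theta(\omega)}(x)-\mathbb 1_{\theta(\omega)}(y)|\,d\omega\lesssim|x-y|\,J^{d+1}\log J$.*

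*Proof.* Averaging (2) over $v$ gives $\int\mathbb 1_{\theta(z,r,v)}(x)\,dv=b((x-z)/r)$. The function $b$ is radial, takes values in $[0,1]$, vanishes outside the unit ball, and has a positive limit at the unit sphere from inside.

*A multiplier.* Fix a nonzero smooth $\chi\ge0$ supported in $(1,2)$, and let $\check\chi(\tau)=\int\chi(r)e^{ir\tau}dr$. Let $\beta(s)$ be the integral of $b$ over the hyperplane $\{x_1=s\}$. Then $\beta(1-\sigma)=\sigma^{(d-1)/2}\beta_1(\sigma)$, where $\beta_1$ is bounded and $\beta_1(0+)>0$. For $\lambda=|\xi|$ define
$$m(\lambda)=\int\chi(r)e^{ir\lambda}\,\hat b(r\xi)\,dr=\int_0^2\beta(1-\sigma)\check\chi(\lambda\sigma)\,d\sigma .$$
For every $k\ge0$,
$$\lambda^{\frac{d+1}2}(\lambda\partial_\lambda)^km(\lambda)=\int_0^{2\lambda}\tau^{\frac{d-1}2}\beta_1(\tau/\lambda)\,(\tau\partial_\tau)^k\check\chi(\tau)\,d\tau ,$$
which is bounded because $\check\chi$ is a Schwartz function. For $k=0$ it converges, as $\lambda\to\infty$, to
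$$\beta_1(0+)\int_0^\infty\tau^{\frac{d-1}2}\check\chi(\tau)\,d\tau=\beta_1(0+)\,\Gamma\big(\tfrac{d+1}2\big)e^{i\pi(d+1)/4}\int\chi(r)r^{-\frac{d+1}2}dr\ne0 .$$
(To evaluate the integral, insert $e^{-\epsilon\tau}$ and let $\epsilon\downarrow0$.) So we can choose $J_0$ such that $|(1/m)^{(k)}(\lambda)|\le C_k\lambda^{(d+1)/2-k}$ for all $k$ and all $\lambda\ge J_0$. Put $r_0=1/(4J_0)$.

*Properties 1 and 2 for $J=J_0$.* The smooth function $m_0(\xi)=\int_{r_0}^{2r_0}\hat b(r\xi)\,dr$ is positive on $|\xi|\le2J_0$, since there $r|\xi|\le1$. Let $k$ be the Schwartz function with $\hat k=\hat\eta_{J_0}/m_0$, and take $a=r^{-d}\mathbb 1_{[r_0,2r_0]}(r)\,(k*f)(z)$. This is bounded and satisfies property 1.

*Properties 1 and 2 for $J>J_0$.* Define
$$\hat k_r(\xi)=e^{ir|\xi|}\hat\eta_J(\xi)/m(|\xi|),\qquad a(z,r)=r^{-d}\chi(r)\,(k_r*f)(z).$$
Property 1 follows from the definition of $m$. The bounds on $1/m$ give $\|k_0\|_1\lesssim J^{(d+1)/2}$. They also give, for every $n$,
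$$|k_r(y)|\le C_nJ^{d+1}\big(1+J\big||y|-r\big|\big)^{-n}\qquad(1\le r\le2).\tag{6}$$
Indeed, for $|y|\le\frac12$ the phase $r|\xi|+\langle y,\xi\rangle$ has gradient of length at least $\frac12$, and integration by parts gives arbitrary decay in $J$. For $|y|\ge\frac12$, use polar coordinates. The Fourier transform of the unit sphere at radius $s\ge\frac12$ is $\sum_\pm e^{\pm is}A_\pm(s)$, with $|A_\pm^{(k)}(s)|\le C_ks^{-(d-1)/2-k}$ [10, Chapter VIII]. The resulting radial integrals have phases $\lambda(r\pm|y|)$. Their amplitudes are supported in $[J/2,2J]$ and have $k$-th derivatives $O(J^{d-k})$. Integration by parts proves (6). Consequently $\|k_r\|_1\lesssim J^d$, which gives property 2.

*Properties 3 and 4.* Put $\tau_1(x)=|x-z|$ and $\tau_2(x)=2\langle x-z,v\rangle$. If $\theta(\omega)$ contains exactly one of $x$ and $y$, and $r\le2$, then $|z-x|\le3$ and $r$ lies between $\tau_i(x)$ and $\tau_i(y)$ for some $i$. Each $\tau_i$ is $2$-Lipschitz. Changing variables from $r$ to position on the segment $[x,y]$ bounds the integral in property 4 by
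$$2|x-y|\sum_{i=1,2}\ \sup_{x'}\iint_{|z-x|\le3}|a(z,\tau_i(x'))|^2dz\,dv.\tag{7}$$
Hence properties 3 and 4 hold whenever $|a|\lesssim J^{(d+1)/2}$ on $|z-x|\le3$. This covers $J=J_0$ and $d=1$. By (6), it also covers the contribution to $a$ of the part of $f$ outside $B(x,6)$.

We may therefore assume that $d\ge2$, $J>J_0$ and $f$ is supported in $B(x,6)$. Then $g=k_0*f$ is a Schwartz function with $\|g\|_2+\|g\|_\infty\lesssim J^{(d+1)/2}$, and $a=r^{-d}\chi(r)e^{ir|\nabla|}g$. Plancherel's theorem gives property 3. Lemma 1 and (7) give property 4. ∎

### 4.3 A self-normalised sampling inequality

Let $\hat\nu$ be the empirical measure of $t$ independent draws from a probability measure $\nu$. We use the relative deviation inequality of Vapnik and Chervonenkis [11, Theorem 5.1] in the following form. If a class of sets has at most $\Pi$ different traces on any $2t$ points, then with probability at least $1-\alpha$, every set $\Sigma$ in the class satisfies
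$$\nu(\Sigma)\le2\hat\nu(\Sigma)+\frac{4\log(4\Pi/\alpha)}t.\tag{8}$$
In our application all classes are semialgebraic, so measurability causes no difficulty.

The next proof adapts the random sparsification argument behind margin bounds for voting classifiers [12]. The normalisation lets the margin vary from point to point.

**Lemma 3.** *Let $\ell\ge\log(8t)$. Let $\mathcal G$ be a class of $[-1,1]$-valued functions with at most $e^\ell$ restrictions to any $2t$ points. For a probability measure $q$ on $\mathcal G$, define the functions*
$$F=\int\phi\,dq(\phi),\qquad V=\int\phi^2dq(\phi),\qquad U=\frac{F^2}{V+|F|}\quad(0/0=0).$$
*With probability at least $1-e^{-\ell}$, every $q$ satisfies $\int U\,d\nu\lesssim\int U\,d\hat\nu+\ell^3/t$.*

*Proof.* Let $n$ range over the powers of two in $[1,t]$, and put $\epsilon=\epsilon_n=\ell/n$. For $\phi_1,\dots,\phi_n\in\mathcal G$, let $F'$ and $V'$ be the averages of the $\phi_k$ and the $\phi_k^2$, and put
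$$R'=\frac{|F'|}{\sqrt{\epsilon(V'+\epsilon)}},\qquad\Sigma=\{R'>15\}.$$
These sets have at most $e^{n\ell}$ traces on $2t$ points. Apply (8) with $\alpha=e^{-\ell}/t$ for each $n$. With probability at least $1-e^{-\ell}$, for all $n$ and all tuples,
$$\nu(\Sigma)\le2\hat\nu(\Sigma)+Cn\ell/t.\tag{9}$$

Fix a sample satisfying (9) and any $q$. Draw the $\phi_k$ independently from $q$. At each fixed point, Bernstein's inequality shows that, except with probability $4e^{-\ell}\le1/(2t)$,
$$|F'-F|\le\sqrt{2V\epsilon}+2\epsilon,\qquad|V'-V|\le\sqrt{2V\epsilon}+2\epsilon .$$
These bounds imply $\frac17(V+\epsilon)\le V'+\epsilon\le4(V+\epsilon)$. With $R=|F|/\sqrt{\epsilon(V+\epsilon)}$, they therefore give
$$\tfrac12(R-3)\le R'\le3(R+3).$$
Put $A_0=2500$. Outside the exceptional event we have two implications.

- If $U\le\epsilon$, then $F^2\le\epsilon V+(F^2+\epsilon^2)/2$. So $R^2\le2$, and the point is not in $\Sigma$.
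- If $U\ge A_0\epsilon$, then $F^2\ge A_0\epsilon V$ and $|F|\ge A_0\epsilon$. So $R^2\ge A_0/2$, and the point is in $\Sigma$.

Averaging (9) over the $\phi_k$ now yields
$$\nu(U\ge A_0\epsilon_n)\le4\hat\nu(U>\epsilon_n)+Cn\ell/t.\tag{10}$$
Since $0\le U\le1$, we have pointwise
$$U\le\frac{2A_0\ell}t+2A_0\sum_n\epsilon_n\mathbb 1(U\ge A_0\epsilon_n),\qquad\sum_n\epsilon_n\mathbb 1(U>\epsilon_n)\le2U .$$
Multiply (10) by $\epsilon_n$ and sum over the $O(\ell)$ values of $n$. ∎

### 4.4 Proof of Theorem 2

**Step 1: local samples of cells.** Take $c_0h$ as the unit of length, where $10c_0\le1/\Lambda$ and $\Lambda c_0^d\operatorname{vol}B(0,4)\le\frac12$. In these units, $c_0^d\le\psi p\le\Lambda c_0^d$ within distance $10$ of $\mathcal E$.

Tile $\mathbb R^d$ by half-open cubes of diameter $r_0/2$, and keep the cubes $Q$ within distance $2$ of $\mathcal E$. Each has $\mathcal P_D(Q)\ge c/\psi$, so their number $N$ is $O(\psi)$.

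In one partitioning, $Q$ contains at most one centre with $r_j\ge r_0$. If $Q$ contains a paired centre with $r_0\le r_j\le2$, let $\omega_Q=(z_j,r_j,v)$. Otherwise let $\omega_Q=\varnothing$, with the convention that $\theta(\varnothing)$ is empty. Let $\nu_Q$ be the law of $\omega_Q$. On $\{z\in Q,\ r_0\le r\le2\}$, its density with respect to $d\omega$ is
$$\psi(\psi-1)\,p(z)\,p(z+rv)\,|S^{d-1}|\,r^{d-1}\big(1-\mathcal P_D(\bar B(z,2r))\big)^{\psi-2},$$
which lies between $c$ and $C$. The $t$ partitionings give $t$ independent draws from $\nu_Q$, with empirical measure $\hat\nu_Q$. Different cubes select different cells, so every signed measure $\mu$ satisfies
$$\sum_Q\int\mu(\theta(\omega))^2d\hat\nu_Q\le\|\mu\|_{\kappa_t}^2.\tag{11}$$

Add a point $\infty$ that belongs to no cell. Let $\mathcal G$ consist of the constants $\pm2^{-i/2}$ and the functions
$$\omega\mapsto2^{-i/2}\big(\mathbb 1_{\theta(\omega)}(x)-\mathbb 1_{\theta(\omega)}(y)\big),\qquad x,y\in\mathbb R^d\cup\{\infty\},$$
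where $i$ is an integer with $0\le i\le\log_2t$. After the lifting $x\mapsto(x,|x|^2)$, membership in $2t$ cells is decided by $4t$ hyperplanes in $\mathbb R^{d+1}$. So $\mathcal G$ has at most $(Ct)^{2d+3}$ restrictions to $2t$ points.

Apply Lemma 3 with $\ell=CL$ to each $\nu_Q$. By a union bound, its conclusion holds for all $Q$ with probability at least $1-\delta$. We work on this event, and the rest of the proof is deterministic.

**Step 2: decomposition into dipoles.** Let $\mu=\mathcal P_S-\mathcal P_T$. It is carried by $\mathcal E$ and has total variation at most $2$. Let $K$ be a power of two with $J_0\le K\le t$. Sums over $J$ run over the powers of two in $[J_0,K]$. Put
$$\mu_J=\mu*\eta_J,\qquad M_J=\|\mu_J\|_1,\qquad A=1+\sum_J(K/J)^{1/2}M_J<\infty .$$
For $J>J_0$, the function $\tilde\eta_J=\varphi_{2J}-\varphi_{J/4}$ has mean zero, and $\mu_J=\mu_J*\tilde\eta_J$. Since $\mu=\sum_J\mu_J+(\mu-\mu*\varphi_K)$,
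$$\begin{aligned}\mu={}&\int(\delta_x-\delta_\infty)\mu_{J_0}(x)\,dx+\sum_{J>J_0}\iint(\delta_{x+y}-\delta_x)\tilde\eta_J(y)\mu_J(x)\,dy\,dx\\&+\iint(\delta_x-\delta_{x+y})\varphi_K(y)\,dy\,d\mu(x),\end{aligned}\tag{12}$$
where $\delta_\infty=0$. Swap the two points wherever the weight is negative. This gives $\mu=\int(\delta_x-\delta_y)\,d\gamma(x,y)$ for a finite positive measure $\gamma$.

Let $s=s(x,y)$ be the least number $2^{-i}$, $i\ge0$, that is at least $\max\{1/K,\min(1,|x-y|)\}$. Take $s=1$ if either point is $\infty$. The part of $\gamma$ at frequency $J$ contributes $O(J^{-1/2}M_J)$ to $\int s^{1/2}d\gamma$, and the last part contributes $O(K^{-1/2})$. Define
$$d\pi=(Ks)^{1/2}d\gamma,\qquad\phi_{xy}(\omega)=(Ks)^{-1/2}\big(\mathbb 1_{\theta(\omega)}(x)-\mathbb 1_{\theta(\omega)}(y)\big)\in\mathcal G .$$
Then $\mu(\theta(\omega))=\int\phi_{xy}(\omega)\,d\pi$, and the total mass of $\pi$ is $O(A)$.

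Let $\pi_Q$ be the restriction of $\pi$ to pairs with a point within distance $2$ of $Q$. Write $|\pi_Q|$ for its mass and put $n_Q=2|\pi_Q|+1/N$. Each pair is counted $O(1)$ times, so
$$\sum_Qn_Q\lesssim A.\tag{13}$$
Define a probability measure $q_Q$ on $\mathcal G$ as follows. Take the image of $\pi_Q/n_Q$ under $(x,y)\mapsto\phi_{xy}$, and split the remaining mass, which is at least $\frac12$, equally between the constants $\pm K^{-1/2}$. For every possible value $\omega$ of $\omega_Q$, the functions of Lemma 3 satisfy
$$F_Q=\frac{\mu(\theta(\omega))}{n_Q},\qquad V_Q\ge\frac1{2K},\qquad n_QU_Q\le2KN\mu(\theta(\omega))^2 .$$
Lemma 3, (11) and (13) give
$$X:=\sum_Qn_Q\int U_Q\,d\nu_Q\lesssim K\Delta^2+\frac{AL^3}t.\tag{14}$$

**Step 3: one frequency at a time.** Apply Lemma 2 with $f=\operatorname{sign}\mu_J$, and put $a(\varnothing)=0$. Property 1 and the lower bound on the density of $\nu_Q$ give
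$$M_J=\int(f*\eta_J)\,d\mu=\int a\,\mu(\theta(\omega))\,d\omega\lesssim\sum_Qn_Q\int|a||F_Q|\,d\nu_Q .$$
Every function $\phi$ used in $q_Q$ satisfies
$$\int|a|^2\phi^2d\nu_Q\lesssim J^{d+1}\frac{\log K}K .$$
For $\phi_{xy}$ with $s<1$ this is property 4, since then $|x-y|\le s$. All the other functions have $\phi^2\le1/K$, and property 3 applies. The same bound therefore holds for $\int|a|^2V_Q\,d\nu_Q$.

The identity $F^2=U(V+|F|)$ implies $|F|\le\sqrt{UV}+U$. Using the Cauchy–Schwarz inequality, (13) and property 2, we obtain
$$M_J\lesssim\Big(J^{d+1}\frac{\log K}K\Big)^{1/2}\sqrt{AX}+J^dX .$$
With $Y=K^dX\log K$, this gives
$$M_J\lesssim(J/K)^{\frac{d+1}2}\sqrt{AY}+(J/K)^dY.\tag{15}$$
Multiply by $(K/J)^{1/2}$ and sum the geometric series. We get $A\le1+C(\sqrt{AY}+Y)$. Together with (14) and $\log K\le L$, this yields
$$A\le C(1+Y),\qquad Y\le CK^{d+1}\Delta^2\log K+C\,\frac{K^dL^4}t\,A.\tag{16}$$

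**Step 4: the choice of $K$.** Let $c_1\in(0,1)$ be a small constant. If $c_1/\varepsilon<J_0$, then (3) follows from $|\int f\,d\mu|\le2\|f\|_\infty$.

Otherwise let $K$ be the largest power of two not exceeding $c_1/\varepsilon$. Then $J_0\le K\le t$, and $\log K\le\log(e+1/\Delta)$ if $\Delta>0$. The second inequality in (16) gives $Y\le2Cc_1A$. For $c_1$ small enough, the first then gives $A\lesssim1$ and $Y\lesssim1$. By (15),
$$M_J\lesssim(J/K)^{(d+1)/2}.$$

Now integrate a bounded Lipschitz function $f$ against (12):
$$\Big|\int f\,d\mu\Big|\lesssim M_{J_0}\|f\|_\infty+\Big(\sum_J\frac{M_J}J+\frac1K\Big)\operatorname{Lip}(f).$$
The bracket is $O(1/K)$ for $d\ge2$ and $O((\log K)/K)$ for $d=1$. Since $1/K\lesssim\varepsilon$, restoring the unit of length proves (3).

Finally, (4) follows from Kantorovich–Rubinstein duality. For $W_{1,h}$ it suffices to test $1$-Lipschitz functions with $|f|\le h$, and the bound is trivial when $\varepsilon\ge1$. For $W_1$ it suffices to test those with $|f|\le\operatorname{diam}(\mathcal E)$. ∎

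## 5 Can the resolution be improved?

### 5.1 Lower bounds

In this section the cells follow rule (1). They obey a packing bound: for any set $E$ of diameter at most $u$, each partitioning satisfies
$$\sum_{j:\ \theta_j\cap E\ne\emptyset}\min(r_j,u)^d\lesssim u^d.\tag{17}$$
To see this, shrink $\theta_j$ towards a point of $\theta_j\cap E$ by the factor $\min(1,u/r_j)$. By convexity the shrunken sets are disjoint. They lie within distance $2u$ of $E$ and contain balls of radius $\min(r_j,u)/2$.

Part (a) below is the standard dimension-counting argument for widths, included as the benchmark.

**Theorem 3.**

*(a) Let $E\subset\mathbb R^d$ be a Borel set of finite positive volume, and let $\Psi:\mathbb R^d\to\mathbb R^n$ be any bounded measurable feature map. There are two probability densities on $E$ that give $\Psi$ the same mean and whose supports are at distance at least $c(\operatorname{vol}(E)/n)^{1/d}$.*

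*(b) Let a $(\rho,\Lambda)$-region contain a ball $B$ of radius $h/\Lambda$. With probability at least $1-e^{-t}$, there are distributions with densities on $B$ such that $\widehat\Phi(\mathcal P_S)=\widehat\Phi(\mathcal P_T)$ and $W_{1,h}(\mathcal P_S,\mathcal P_T)\ge c\,h\,t^{-1/d}$.*

*(c) Let a $(\rho,\Lambda)$-region $\mathcal E$ be a cube of side $u$. For every $t$, every realisation of the partitionings and every integer $k\ge\psi^{1/d}$, there are distributions with densities on $\mathcal E$ such that*
$$W_{1,h}(\mathcal P_S,\mathcal P_T)\ge\frac u{4k},\qquad\Delta^{\frac2{d+1}}\le\frac{C\psi^{1/d}}k .$$

*Proof.* (a) Define $s$ by $(n+2)\operatorname{vol}B(0,3s)=\operatorname{vol}(E)$. A maximal $3s$-separated set of Lebesgue density points of $E$ has at least $n+2$ elements; choose $n+2$ of them, $x_i$. Let $\lambda_i$ be uniform on $E\cap B(x_i,s)$. By Radon's lemma, the vectors $\int\Psi\,d\lambda_i\in\mathbb R^n$ split into two groups whose convex hulls meet. The corresponding mixtures have equal means, and their supports are at least $s$ apart.

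(b) Let $2B$ be the concentric ball of twice the radius. The total number of centres in $2B$ is binomial with mean $O(t)$. By Chernoff's bound it is $O(t)$ with probability at least $1-e^{-t}$. A cell that meets $B$ and has its centre outside $2B$ has $r_j\ge h/\Lambda$. By (17), each partitioning has $O(1)$ such cells. So only $O(t)$ features are nonzero on $B$, and (a) applies with $E=B$.

(c) Divide $\mathcal E$ into $n=k^d$ cubes of side $s=u/k$, with centres $x_l$. Let $\lambda_l^\pm$ be uniform on $B(x_l\pm se_1/4,s/8)$. For independent uniform signs $\sigma_l$, put
$$\mathcal P_S=\frac1n\sum_l\lambda_l^{\sigma_l},\qquad\mathcal P_T=\frac1n\sum_l\lambda_l^{-\sigma_l}.$$
Their supports are at least $s/4$ apart. Also $s\le h$, because $\rho u^d\le1$. This proves the first inequality for all signs.

A small cube contributes to $(\mathcal P_S-\mathcal P_T)(\theta_j)$ only if it meets the boundary of the convex set $\theta_j\cap\mathcal E$. There are at most $C(1+\min(r_j,u)/s)^{d-1}$ such cubes. By (17) and Hölder's inequality, each partitioning satisfies
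$$\mathbb E_\sigma\sum_j\big(\mathcal P_S(\theta_j)-\mathcal P_T(\theta_j)\big)^2\lesssim\frac{\psi+\psi^{1/d}k^{d-1}}{n^2}\lesssim\psi^{1/d}k^{-d-1}.$$
Thus $\mathbb E_\sigma\Delta^2\lesssim(\psi^{1/d}/k)^{d+1}$, and some choice of signs gives the second inequality. ∎

Part (b) shows that the exponent $1/d$ in Theorem 2 cannot be increased. Part (c) shows the same for the exponent $2/(d+1)$ of $\Delta$: fix $\psi$, let $k\to\infty$, and take $t$ so large that $(L^4/t)^{1/d}$ is negligible.

Since $\operatorname{vol}(\mathcal E)\ge\mathcal P_D(\mathcal E)/(\Lambda\rho)$, part (a) shows that every bounded feature map with $t\psi$ coordinates confuses two distributions at $W_{1,h}$-distance at least $c\,h(\mathcal P_D(\mathcal E)/t)^{1/d}$. Hence **on a region holding a fixed share of the data, no feature map of the same dimension has a finer resolution than IDK by more than logarithmic and constant factors.**

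### 5.2 Data dependent property of the resolution

Define the resolution of the embedding on $\mathcal E$ by
$$\operatorname{res}(\mathcal E)=\sup\{W_{1,h}(\mathcal P_S,\mathcal P_T):\ \mathcal P_S(\mathcal E)=\mathcal P_T(\mathcal E)=1,\ \widehat\Phi(\mathcal P_S)=\widehat\Phi(\mathcal P_T)\}.$$
Theorem 2 with $\Delta=0$ and Theorem 3(b) give the following.

**Proposition 1.** *Let $d\ge2$, and let $\mathcal E$ be a $(\rho,\Lambda)$-region containing a ball of radius $h/\Lambda$. With probability at least $1-\delta-e^{-t}$,*
$$c\,(t\psi\rho)^{-1/d}\le\operatorname{res}(\mathcal E)\le CL^{4/d}(t\psi\rho)^{-1/d}.$$

Thus **one set of partitionings resolves distributions more finely in dense regions than in sparse ones, in proportion to $\rho^{-1/d}$** up to the logarithmic factor. This is a quantitative counterpart, for distributions, of the adaptivity to density described in [1], [3].

## 6 Relation to existing results

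**Isolation Kernel.** The closest earlier result is [1, Theorem 2]. Later papers such as [4], [5] refer back to the limit argument given there for positive definiteness. We know of no earlier bound at finite $t$ that is uniform over distributions.

**Transport distances and kernel norms.** Vayer and Gribonval [13] introduced inequalities of the form $W_p\le C\|\cdot\|_\kappa^\alpha+\eta$ for the study of sketches, concentrating on translation-invariant kernels. They show that a bounded kernel must have $\alpha\le2/d$ if the inequality is to hold with $\eta=0$ for all distributions on a ball. Pegoraro [14] gives inverse bounds for embeddings built from Fourier features. Theorem 2 is an inequality of this kind for a kernel that is random, discontinuous and data dependent.

**Random features.** Bach [15] obtains near-optimal $L^2$ approximation rates from suitably sampled features. Fu and Wang [16] obtain optimal Sobolev approximation rates for random smooth sigmoidal features. Theorem 2 concerns indicator features whose law is dictated by the algorithm. Since it covers arbitrary measures, its dual is a statement about approximation in the supremum norm.

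The usual Monte Carlo estimate does not reach our rate. For fixed $\psi$ it gives $\sup|\kappa_t-\kappa|=O(t^{-1/2})$, and hence $\|\mathcal P_S-\mathcal P_T\|_\kappa=O(t^{-1/4})$ for equal embeddings. Even with the optimal Hölder exponent, this yields only $t^{-1/(2d+2)}$ in place of $t^{-1/d}$.

**Methods.** Averaging over radii to remove the zeros of the Fourier transform of a convex body is a classical device of discrepancy theory [17]. Sparsification by sampling is Maurey's empirical method. Combining it with a self-bounding inequality, as in (16), is in the spirit of restricted isometry proofs [18].

## 7 Conclusions

The hypersphere Isolation Kernel is characteristic on the support of every non-degenerate data distribution, for every $\psi\ge2$. With $t$ partitionings, its mean embedding has resolution $(t\psi\rho)^{-1/d}$ and stability exponent $2/(d+1)$. Both are optimal up to logarithmic factors.

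The quantitative results have three limits. They require a density on a neighbourhood of $\mathcal E$, so unlike Theorem 1 they do not reach the boundary of the support. The dependence of the constants on $d$ is not tracked. We also do not know whether the logarithmic factors can be removed.
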